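\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\tridiag}{tridiag}

\begin{document}
\begin{frontmatter}

\title{Sharp order barriers for sector-preserving Toeplitz approximations of conservative space-fractional diffusion equations}
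\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The analysis of sine transform preconditioners for the finite volume approximation of non-symmetric space-fractional diffusion of order $2-\delta$, $0<\delta<1$, rests on a sector inequality: the generating function of the stiffness matrix has argument at most $\delta\pi/2$ in modulus. The scheme for which Qu, Lei, Hon and Huang proved this has order of consistency $1+\delta$. We determine how far that order can be raised. We allow all Toeplitz schemes whose stiffness matrix has $r$ superdiagonals and arbitrary summable subdiagonals, and whose symmetric mass matrix has half-bandwidth $m$ and a positive generating function. The largest order compatible with the sector inequality is exactly $p_*=2(r+m)$. If the Hessenberg form and the finite volume mass matrix $\tridiag(1,6,1)/8$ are kept, the largest order is four for $\delta\le1/2$ and two for $\delta>1/2$. More generally, a von Neumann stable scheme of order $p>p_*$ whose sector is wider by $\varepsilon$ has error constant at least $c\,\varepsilon^{-(p-p_*)/p_*}$. This bound is attained up to a factor independent of $\delta$ and $\varepsilon$. Thus stable schemes of every order exist for each $\delta$, but beyond order $p_*$ their least error constant grows like $(1-\delta)^{-(p-p_*)/p_*}$ as $\delta\to1$.
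\end{abstract}

\begin{keyword}
Finite volume approximation \sep Toeplitz matrices \sep Sector condition \sep Order barrier \sep Markov moment problem \sep Sine transform-based preconditioners

\noindent{\it Mathematics Subject Classification:} 65M08, 65M12, 65F08, 15B05, 41A21
\end{keyword}
\end{frontmatter}

\section{Introduction}

Space-fractional diffusion equations (SFDEs) describe transport in which long jumps matter. When mass balance is important, they are written in divergence form and discretized by finite volume (FV) methods. We consider, on a box $\Omega\subset\mathbb R^3$ and with $u=0$ outside $\Omega$, the conservative SFDE
\begin{equation}\label{model}
\frac{\partial u}{\partial t}-\sum_{i=1}^3\frac{\partial}{\partial x_i}\left(k_{i,+}\frac{\partial^{1-\delta_i}u}{\partial x_i^{1-\delta_i}}-k_{i,-}\frac{\partial^{1-\delta_i}u}{\partial(-x_i)^{1-\delta_i}}\right)=f .
\end{equation}
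Here $0<\delta_i<1$, the $k_{i,\pm}$ are positive constants, and the fractional derivatives are the left and right Riemann--Liouville (R-L) derivatives.

The Crank--Nicolson (CN) FV scheme of \cite{FLW,FSWZ} turns \eqref{model} into dense multilevel Toeplitz systems. Building on work for finite differences \cite{HLNS,LHNS}, Qu, Lei, Hon and Huang \cite{QLHH} proposed a sine transform preconditioner for these systems and derived mesh-independent convergence bounds. Their main tool in the non-symmetric case concerns the generating function $g$ of the one-sided stiffness matrix in a direction with parameter $\delta$. They prove \cite[Lemma 3.8]{QLHH} that
\begin{equation}\label{strict}
\re g(\theta)>0,\qquad |\im g(\theta)|<\tan\Big(\frac{\delta\pi}{2}\Big)\re g(\theta),\qquad 0<|\theta|\le\pi .
\end{equation}
The constant in \eqref{strict} enters their GMRES bound directly. It is the constant of the differential operator itself, so no consistent scheme has a smaller one. The accuracy, however, leaves room for improvement, because the scheme has order only $1+\delta$. Its stiffness matrix is lower Hessenberg and already dense, so all of its subdiagonals can be changed without increasing the cost of a matrix-vector product. One might expect that these infinitely many parameters allow any order together with \eqref{strict}. We show that they do not.

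Several higher-order approximations of R-L derivatives are known. Tian, Zhou and Deng \cite{TZD} obtained stable Hessenberg schemes of order two, and observed that their third-order scheme is not unconditionally stable for all fractional orders. Stable fourth-order schemes were obtained with a tridiagonal mass matrix \cite{HSC} and with further shifts \cite{CD}. These works examine particular formulas and give no bound that is valid for all choices of the weights.

Bounds of that kind are classical in other settings. Dahlquist \cite{Dah} showed that A-stable linear multistep methods have order at most two, and Lubich \cite{Lub1} proved the corresponding barrier for convolution quadratures of Abel--Volterra equations. Jeltsch and Nevanlinna \cite{JN} bounded from below the error constants of high-order multistep methods with large stability regions. For the advection equation, which is the limit $\delta=1$ of \eqref{model}, Iserles, Strang and Williamson \cite{Ise,IS,IW} bounded the order of stable schemes on finite stencils by twice the number of upwind points. A recent extension to Hermite-type advection schemes is given in \cite{Zeng}. These are the closest earlier results. We know of no such barrier for spatial orders between one and two, where the stencil is infinite and, as we shall see, stability alone does not limit the order.

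We study Toeplitz schemes with $r$ superdiagonals in the stiffness matrix and a symmetric mass matrix of half-bandwidth $m$ with positive generating function. Throughout, order means order of consistency, and stability means von Neumann stability. A scheme is called \emph{sector-preserving} if it satisfies the non-strict form of \eqref{strict}. The paper makes three contributions.
\begin{enumerate}
\item Put $p_*=2(r+m)$. Every stable scheme of order $p>p_*$, with error constant $E_p$ and sector half-angle $\vartheta$, satisfies
\[
\Big(\vartheta-\frac{\delta\pi}{2}\Big)^{p-p_*}E_p^{\,p_*}\ge c(r,m,p)>0
\]
for all $\delta\in(0,1)$; see Theorem \ref{thm:lower}. Hence sector-preserving schemes have order at most $p_*$. Moreover, no family of higher order with bounded error constants remains stable as $\delta\to1$.
\item The order $p_*$ is attained by a scheme satisfying \eqref{strict}, and the inequality above is attained up to the value of the constant; see Theorem \ref{thm:upper}.
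\item For the matrix structure of \cite{QLHH}, that is, $r=1$ and the mass matrix $\tridiag(1,6,1)/8$, there is a threshold. The largest order of a sector-preserving scheme is four if $\delta\le1/2$ and two if $\delta>1/2$. Theorem \ref{thm:fv} proves this and gives extremal schemes in closed form.
\end{enumerate}
Theorem \ref{thm:solver} connects these results with the solver. It shows that no symmetric positive definite (SPD) preconditioner can reduce the sector constant, and that the preconditioner of \cite{QLHH} gives mesh-independent bounds for all schemes satisfying \eqref{strict}.

The proofs turn the order conditions into moment conditions on the phase of $g$. The tools are classical: the factorization of nonnegative $H^{1/2}$ functions \cite{HS,NN}, the exponential transform of the Markov moment problem \cite{KN}, and Pad\'e approximation of Stieltjes functions \cite{BGM}.

Section \ref{sec:schemes} defines the class of schemes. Section \ref{sec:barriers} proves the barriers, their sharpness and the consequences for preconditioning. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusions} concludes.

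\section{Crank--Nicolson finite volume schemes and their generating functions}\label{sec:schemes}

For $g(\theta)=\sum_k g_ke^{\ii k\theta}$, let $\bT_n(g)=[g_{j-l}]_{j,l=1}^n$. The symmetric and skew-symmetric parts of a real matrix are denoted by $\cH(\cdot)$ and $\cS(\cdot)$. On a uniform mesh with $n_i$ interior nodes and step $h_i$ in direction $i$, each CN step requires the solution of a system with matrix
\begin{equation}\label{matrixA}
\begin{aligned}
\bA={}&\bM_3\otimes\bM_2\otimes\bM_1+\eta_1\bM_3\otimes\bM_2\otimes\bB_1\\
&+\eta_2\bM_3\otimes\bB_2\otimes\bM_1+\eta_3\bB_3\otimes\bM_2\otimes\bM_1,
\end{aligned}
\end{equation}
where
\[
\eta_i=\frac{\Delta t}{2h_i^{2-\delta_i}},\qquad \bM_i=\bT_{n_i}(a_i),\qquad \bB_i=k_{i,+}\bT_{n_i}(g_i)+k_{i,-}\bT_{n_i}(g_i)^\top .
\]
The discretization is determined by one pair $(g_i,a_i)$ for each direction, so we drop the index $i$. Put
\[
\varphi=\frac{\delta\pi}{2},\qquad g_*(\theta)=-(-\ii\theta)^{2-\delta}=|\theta|^{2-\delta}e^{\ii\varphi\operatorname{sgn}\theta}.
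\]
The function $g_*$ is the symbol of minus the left R-L derivative of order $2-\delta$, acting on $e^{-\ii\theta x}$.

\begin{definition}\label{def:scheme}
Let $r\ge1$ and $m\ge0$ be integers. Consider pairs $(g,a)$ in which
\[
g(\theta)=\sum_{k\ge-r}g_ke^{\ii k\theta},\qquad g_k\in\mathbb R,\qquad \sum_k|g_k|<\infty,
\]
and $a$ is a positive, even trigonometric polynomial of degree at most $m$ with $a(0)=1$. Define the relative error and the error constants by
\[
e(\theta)=\frac{g(\theta)}{a(\theta)g_*(\theta)}-1,\qquad E_p=\sup_{0<\theta\le\pi}\frac{|e(\theta)|}{\theta^p}\quad(p>0).
\]
The pair has \emph{order $p$} if $E_p<\infty$. It is a \emph{scheme of type $(r,m)$} if it has some positive order. A scheme is \emph{stable} if $\re g\ge0$. The \emph{angle} of a stable scheme is
\[
\vartheta=\sup\{|\arg g(\theta)|:g(\theta)\ne0\}\le\pi/2,
\]
and the scheme is \emph{sector-preserving} if $\vartheta\le\varphi$.
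\end{definition}

Since $g(0)=0$, every scheme can be written as a difference of numerical fluxes. The condition $\re g\ge0$ is the von Neumann condition. Indeed, the one-dimensional CN amplification factor is $(a-\eta b)/(a+\eta b)$ with $b=k_+g+k_-\bar g$, and its modulus is at most one exactly when $\re g\ge0$.

\begin{remark}\label{rem:fv}
The scheme of \cite{QLHH} has type $(1,1)$ and $a^{\rm FV}(\theta)=(3+\cos\theta)/4$. Its mass matrix maps nodal values to control-volume averages, so $e$ is the relative error of the symbol that evolves these averages. After division by $\Gamma(1+\delta)$, the formula in the proof of \cite[Lemma 3.8]{QLHH} reads, for $0<\theta\le\pi$,
\[
g^{\rm FV}(\theta)=8\sin^3\frac\theta2\,\Big[\big(\theta^{-1-\delta}-\beta(-\theta)\big)e^{\ii\varphi}+\beta(\theta)e^{-\ii\varphi}\Big],\qquad \beta(\theta)=\sum_{j\ge1}\frac{(-1)^{j-1}}{(2\pi j-\theta)^{1+\delta}} .
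\]
Hence $e(\theta)=-2\ii\beta(0)\sin\varphi\,e^{-\ii\varphi}\theta^{1+\delta}+\cO(\theta^2)$. As $\beta(0)>0$, the order is $1+\delta$ and no more.
\end{remark}

\begin{remark}
If $k_+\ne k_-$, then $g$ and $k_+g+k_-\bar g$ approximate their exact counterparts to the same order. If $k_+=k_-$, only $\re g$ enters \eqref{matrixA}, and it may be more accurate than $g$. The barriers below therefore concern the non-symmetric problem. We make no claim about convergence rates for solutions with boundary singularities.
\end{remark}

The following standard lemma expresses Definition \ref{def:scheme} in terms of matrices.

\begin{lemma}\label{lem:angle}
A scheme is stable if and only if $\cH(\bT_n(g))$ is positive semidefinite for all $n$. A stable scheme has $\vartheta\ge\varphi$. For such a scheme and $0\le\kappa<\infty$, the inequality
\begin{equation}\label{formineq}
|\bv^*\cS(\bT_n(g))\bv|\le\kappa\,\bv^*\cH(\bT_n(g))\bv
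\end{equation}
holds for all $n$ and all $\bv\in\mathbb C^n$ if and only if $\vartheta\le\arctan\kappa$.
\end{lemma}
\begin{proof}
We have $\cH(\bT_n(g))=\bT_n(\re g)$, $\cS(\bT_n(g))=\ii\bT_n(\im g)$ and
\begin{equation}\label{form}
\bv^*\bT_n(g)\bv=\frac1{2\pi}\int_{-\pi}^{\pi}g(\theta)\Big|\sum_{l=1}^nv_le^{\ii l\theta}\Big|^2d\theta .
\end{equation}
So the pointwise conditions imply the matrix conditions. Conversely, for $v_l=n^{-1/2}e^{-\ii l\theta_0}$ the right side of \eqref{form} is a Fej\'er mean of $g$, which tends to $g(\theta_0)$. Finally, $e(\theta)\to0$ gives $\arg g(\theta)\to\varphi$ as $\theta\downarrow0$.
\end{proof}

Thus the sector-preserving schemes are exactly those for which \eqref{formineq} holds with $\kappa=\tan(\delta\pi/2)$, as in \cite[Lemma 3.9]{QLHH}.

\section{Order barriers and their sharpness}\label{sec:barriers}

We use the variables
\[
z=e^{\ii\theta},\qquad s=-\frac{(1-z)^2}{4z}=\sin^2\frac\theta2,\qquad \zeta=\frac{1-z}{1+z}=-\ii\tan\frac\theta2 .
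\]
The formulas in $z$ also define $s$ and $\zeta$ in the unit disk, where $\re\zeta>0$. We write $a(\theta)=D(s)$, with $D$ a polynomial of degree at most $m$. A pair $(N,D)$ of real polynomials is called \emph{admissible} if
\[
\deg N\le r-1,\qquad \deg D\le m,\qquad N(0)=D(0)=1 .
\]
Comparing moduli and arguments gives, for $0<|\theta|<\pi$,
\begin{equation}\label{exact}
g_*(\theta)=4s\,(2\zeta)^{-\delta}H_0(s),\qquad H_0(s):=\Big(\frac{\arcsin\sqrt s}{\sqrt s}\Big)^{2-\delta}(1-s)^{-\delta/2}.
\end{equation}
We begin with three lemmas. The first represents $H_0$ by a density with values between zero and one.

\begin{lemma}\label{lem:H0}
For $\delta\in[0,1]$ and $0<\xi<1$, let
\[
\sigma(\xi)=\frac2\pi\arctan\Big(\frac2\pi\arcosh\xi^{-1/2}\Big),\qquad \chi_0(\xi)=\Big(1-\frac\delta2\Big)\sigma(\xi)+\frac\delta2 .
\]
Then $0<\chi_0<1$ and, for $|s|<1$,
\begin{equation}\label{H0rep}
\log H_0(s)=\int_0^1\chi_0(\xi)\frac{s}{1-\xi s}\,d\xi,\qquad \int_0^1\chi_0(\xi)\,d\xi=\frac{1+\delta}{3}.
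\end{equation}
There is an absolute constant $c_0>0$ such that $c_0\le\chi_0\le1-c_0$ on $I:=[1/4,3/4]$.
\end{lemma}
\begin{proof}
The function $\omega(s)=\arcsin\sqrt s/\sqrt s=\int_0^1(1-sx^2)^{-1/2}dx$ is analytic with positive real part in $\mathbb C\setminus[1,\infty)$. It satisfies $\omega(0)=1$, and $\log\omega(s)=\cO(\log|s|)$ at infinity. Its boundary values on the cut are $\omega(x\pm\ii0)=(\pi/2\pm\ii\arcosh\sqrt x)/\sqrt x$. Cauchy's formula for $s^{-1}\log\omega(s)$, followed by the substitution $x=1/\xi$, gives
\[
\log\omega(s)=\frac s\pi\int_1^\infty\frac{\arg\omega(x+\ii0)}{x(x-s)}\,dx=\frac12\int_0^1\sigma(\xi)\frac{s}{1-\xi s}\,d\xi .
\]
Together with $-\log(1-s)=\int_0^1s(1-\xi s)^{-1}d\xi$, this proves the first identity. The second compares the coefficients of $s$, using $\omega(s)=1+s/6+\cO(s^2)$. The bounds follow from $\sigma\le\chi_0\le(1+\sigma)/2$, since $\sigma$ is continuous with values in $(0,1)$.
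\end{proof}

We now continue $\chi_0$ to the half-line by the phase error of a stable scheme. The function $z^rg$ is bounded and analytic in the disk and is not identically zero. Hence $g\ne0$ almost everywhere on the circle, and we may define
\begin{equation}\label{chi}
\chi(\xi)=\begin{cases}\chi_0(\xi),&0<\xi<1,\\[2pt] \big(\varphi-\arg g(\theta)\big)/\pi,&\xi=1/\sin^2(\theta/2),\quad 0<\theta<\pi.\end{cases}
\end{equation}
For $\xi>1$, the argument of $1+e(\theta)$ is $-\pi\chi(\xi)\in(-\pi,\pi)$. Every nonzero complex number $w$ satisfies $|\arg w|\le\pi|w-1|$, and $\theta\le\pi\sin(\theta/2)$. Therefore
\begin{equation}\label{chibounds}
-\frac{\vartheta-\varphi}{\pi}\le\chi(\xi)<1,\qquad |\chi(\xi)|\le\pi^pE_p\,\xi^{-p/2}\qquad\text{for almost all }\xi>1 .
\end{equation}
The next lemma is the main step. It shows that the infinitely many subdiagonals enter the order conditions only through the moments of $\chi$ and the $r-1$ coefficients of a polynomial.

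\begin{lemma}\label{lem:sum}
Let $(g,a)$ be a stable scheme of type $(r,m)$ and order $p$, and let $\ell$ be an integer with $1\le\ell<p/2$. Then there is a polynomial $N$ such that $(N,D)$ is admissible and
\begin{equation}\label{sumrule}
\log\frac{N(s)}{D(s)}=\sum_{k=1}^{\ell}s^k\int_0^\infty\chi(\xi)\xi^{k-1}d\xi+\cO(s^{\ell+1}).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: an analytic function with the phase of $g$.} The map $y=1/s=-4z/(1-z)^2$ sends the unit disk conformally onto $\mathbb C\setminus[1,\infty)$, and the upper half of the disk onto $\im y<0$. Define in the disk
\[
L(z)=\int_1^\infty\frac{\chi(\xi)}{y-\xi}\,d\xi,\qquad w(z)=(2\zeta)^{-\delta}e^{-L(z)} .
\]
The integral converges by \eqref{chibounds}. Its imaginary part is, up to sign, a Poisson integral of the bounded function $\pi\chi\mathbf 1_{(1,\infty)}$, and is therefore bounded. By the Plemelj formulas, for almost all $\theta\in(0,\pi)$,
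\[
L(e^{\ii\theta})=\mathrm{p.v.}\!\int_1^\infty\frac{\chi(\xi)}{y-\xi}\,d\xi+\ii\pi\chi(y),\qquad y=\frac1{\sin^2(\theta/2)} .
\]
So the bounded harmonic function $\im\log w=-\delta\arg\zeta-\im L$ has boundary values $\varphi-\pi\chi(y)=\arg g(\theta)$ on $(0,\pi)$. By conjugation symmetry its boundary values are $\arg g(\theta)$ on $(-\pi,0)$ too. It follows that $|\im\log w|\le\pi/2$ in the disk. Thus $1/w$ has nonnegative real part and belongs to the Hardy space $H^{1/2}$ \cite[Chapter 3]{Dur}.

\emph{Step 2: the quotient is a polynomial.} We use the argument of \cite{HS,NN}. On the circle, $F=g/w$ is nonnegative and $z^rF\in H^{1/2}$. Write $z^rF=\Theta\Phi^2$, with $\Theta$ inner and $\Phi\in H^1$ outer. Then $F=|\Phi|^2$, so $z^r\bar\Phi=\Theta\Phi\in H^1$. This forces $\Phi$ to be a polynomial of degree at most $r$. Since $F=|g|/|w|$ is even in $\theta$, it is a real polynomial $F(s)$ of degree at most $r$. Taking moduli in $g=Fw=Dg_*(1+e)$ and using \eqref{exact}, we obtain
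\begin{equation}\label{modulus}
\frac{F(s)}{4sD(s)H_0(s)}=|1+e(\theta)|\,e^{\re L(e^{\ii\theta})}\qquad\text{for almost all }\theta\in(0,\pi).
\end{equation}

\emph{Step 3: expansion at $s=0$.} The identity
\[
\frac1{y-\xi}=\sum_{k=1}^{\ell}\frac{\xi^{k-1}}{y^k}+\frac{\xi^\ell}{y^\ell(y-\xi)}
\]
gives
\[
\re L(e^{\ii\theta})=\sum_{k=1}^{\ell}s^k\int_1^\infty\chi(\xi)\xi^{k-1}d\xi+s^\ell\Lambda(y),\qquad \Lambda(y)=\mathrm{p.v.}\!\int_1^\infty\frac{\chi(\xi)\xi^\ell}{y-\xi}\,d\xi .
\]
By \eqref{chibounds} and $\ell<p/2$, the moments converge and $\chi(\xi)\xi^\ell\in L^q(1,\infty)$ for all large finite $q$. The Hilbert transform is bounded on $L^q$, so $\Lambda\in L^q$. Hence there are points $y_j\to\infty$ at which \eqref{modulus} and this expansion hold and $\Lambda(y_j)\to0$. Also $e(\theta)=\cO(s^{p/2})=o(s^\ell)$. Along $s=1/y_j$ we thus have
\[
\log\frac{F(s)}{4sD(s)H_0(s)}=\sum_{k=1}^{\ell}s^k\int_1^\infty\chi(\xi)\xi^{k-1}d\xi+o(s^\ell).
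\]
In particular $F(s)/(4s)\to1$ along this sequence, so $F=4sN$ with $\deg N\le r-1$ and $N(0)=1$. The left side is then analytic at $s=0$, and the expansion along the sequence determines its Taylor coefficients through degree $\ell$. Adding \eqref{H0rep} yields \eqref{sumrule}.
\end{proof}

The third lemma collects classical facts on the Markov moment problem and on Stieltjes functions \cite{KN,BGM}. We include a proof of the form that we need.

\begin{lemma}\label{lem:pade}
Let $R<\infty$, and let $\tilde\chi:(0,R)\to[0,1]$ be measurable with $0<\tilde\chi<1$ on some interval. Put $\ell=r+m$ and
\[
H(s)=\exp\int_0^R\tilde\chi(\xi)\frac{s}{1-\xi s}\,d\xi .
\]
\begin{description}
\item[(i)] No admissible pair satisfies $N/D=H+\cO(s^{\ell+1})$.
\item[(ii)] Exactly one admissible pair satisfies $N/D=H+\cO(s^{\ell})$. It is determined by a nonsingular linear system whose entries depend continuously on the first $\ell$ Taylor coefficients of $H$. If $R=1$, then $N$ and $D$ are positive on $[0,1]$.
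\end{description}
\end{lemma}
\begin{proof}
The function $G(y)=H(1/y)$ is analytic outside $[0,R]$, real on the rest of the real axis, and tends to $1$ at infinity. For $\im y>0$ its argument lies in $(-\pi,0)$. The Nevanlinna representations of $-G$ and $1/G$ therefore give finite positive measures $\nu_\pm$ on $[0,R]$ with
\[
H(s)^{\pm1}=1\pm\int\frac{s}{1-\xi s}\,d\nu_\pm(\xi).
\]
Both measures have infinite support. Otherwise $G$ would be a real rational function, whereas $\arg G(\xi+\ii0)=-\pi\tilde\chi(\xi)$ almost everywhere on $(0,R)$.

If $r-1\ge m$, take the upper sign and put $(X,Y,d,d')=(N,D,r-1,m)$. Otherwise take the lower sign and put $(X,Y,d,d')=(D,N,m,r-1)$. In both cases $d\ge d'$ and $d+d'=\ell-1$. Let $K=H^{\pm1}$ and $d\hat\nu=\xi^{d-d'}d\nu_\pm$, and let $Y^*(\xi)=\xi^{d'}Y(1/\xi)$, a monic polynomial of degree $d'$. For $j\ge0$, the coefficient of $s^{d+1+j}$ in $YK$ is
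\[
\pm\int\xi^jY^*(\xi)\,d\hat\nu(\xi).
\]
Thus $YK-X=\cO(s^\ell)$ holds exactly when these integrals vanish for $0\le j<d'$ and $X$ is the Taylor polynomial of $YK$ of degree $d$. The conditions on $Y$ form a linear system with a positive definite Hankel matrix. They say that $Y^*$ is the monic orthogonal polynomial of degree $d'$ for $\hat\nu$. The relation in (i) would also require the integral with $j=d'$ to vanish, and hence $\int(Y^*)^2d\hat\nu=0$. This is impossible, which proves (i) and the first two claims of (ii).

Let $R=1$, and let $\xi_j\in(0,1)$ and $\gamma_j>0$ be the nodes and weights of the $d'$-point Gauss rule for $\hat\nu$; the rule is empty if $d'=0$. Then $Y=\prod_j(1-\xi_js)>0$ on $[0,1]$. Exactness of the rule and uniqueness of the pair give
\[
\frac{X(s)}{Y(s)}=1\pm\Big(\sum_{k=1}^{d-d'}s^k\int\xi^{k-1}d\nu_\pm+s^{d-d'+1}\sum_{j=1}^{d'}\frac{\gamma_j}{1-\xi_js}\Big).
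\]
With the upper sign this is at least $1$ on $[0,1]$. For the lower sign, recall that a Gauss rule on $[0,1]$ never overestimates the integral of a monomial, and that it underestimates the integral of $\xi^{2d'}$. Hence $X/Y\ge K+cs^\ell$ on $[0,1)$ for some $c>0$. Since $K>0$ there, $X/Y$ is positive on $[0,1]$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $r\ge1$, $m\ge0$, $p_*=2(r+m)$ and $p>p_*$. There is a constant $c>0$, depending only on $r$, $m$ and $p$, such that for every $\delta\in(0,1)$, every stable scheme of type $(r,m)$ and order $p$ satisfies
\begin{equation}\label{main}
\Big(\vartheta-\frac{\delta\pi}2\Big)^{p-p_*}E_p^{\,p_*}\ge c .
\end{equation}
In particular, such a scheme is not sector-preserving, and
\begin{equation}\label{blowup}
E_p\ge c'(1-\delta)^{-(p-p_*)/p_*}
\end{equation}
with $c'=c'(r,m,p)>0$.
\end{theorem}
\begin{proof}
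Let $\ell=r+m<p/2$, and split the function \eqref{chi} into its positive and negative parts, $\chi=\chi_+-\chi_-$. We first bound a moment of $\chi_-$ from below.

The map $Q\mapsto\big(\int_IQ(\xi)\xi^{k-1}d\xi\big)_{k=1}^{\ell}$ is a linear bijection from the real polynomials of degree less than $\ell$ onto $\mathbb R^\ell$. So there is $b_\ell>0$, depending only on $\ell$, such that every vector of maximum norm less than $b_\ell$ is the image of a polynomial with $|Q|\le c_0/2$ on $I$. We claim that
\begin{equation}\label{negmass}
\int_1^\infty\chi_-(\xi)\xi^{\ell-1}d\xi\ge b_\ell .
\end{equation}
Suppose not. Since $\chi_-$ vanishes on $(0,1)$, its lower moments are also less than $b_\ell$. Hence, for sufficiently large $R>1$,
\[
\Big|\int_0^\infty\big(\chi-\chi_+\mathbf 1_{(0,R)}\big)\xi^{k-1}d\xi\Big|<b_\ell,\qquad k=1,\dots,\ell .
\]
We can therefore choose $Q$, with $|Q|\le c_0/2$ on $I$, such that
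\[
\tilde\chi=\chi_+\mathbf 1_{(0,R)}+Q\mathbf 1_I
\]
has the same first $\ell$ moments as $\chi$. By Lemma \ref{lem:H0} and \eqref{chibounds}, $0\le\tilde\chi\le1$, and $0<\tilde\chi<1$ on $I$. Let $H$ be the function associated with $\tilde\chi$ in Lemma \ref{lem:pade}. Lemma \ref{lem:sum} then gives an admissible pair with $N/D=H+\cO(s^{\ell+1})$. This contradicts Lemma \ref{lem:pade}(i), so \eqref{negmass} holds.

Put $\varepsilon=\vartheta-\varphi$. By \eqref{chibounds} and \eqref{negmass}, both $\varepsilon$ and $E_p$ are positive, and
\begin{equation}\label{interp}
\begin{aligned}
\int_1^\infty\chi_-(\xi)\xi^{\ell-1}d\xi&\le\int_0^\infty\min\{\varepsilon,\pi^pE_p\xi^{-p/2}\}\,\xi^{\ell-1}d\xi\\
&=\frac{p\,\pi^{2\ell}}{\ell(p-2\ell)}\,\varepsilon^{1-2\ell/p}E_p^{2\ell/p}.
\end{aligned}
\end{equation}
Combining this with \eqref{negmass} and taking $p$th powers proves \eqref{main}. Since $\varepsilon\le\pi/2-\varphi=(1-\delta)\pi/2$, inequality \eqref{blowup} follows.
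\end{proof}

By Lemma \ref{lem:angle}, a scheme whose error constant violates \eqref{blowup} has an indefinite matrix $\cH(\bT_n(g))$ for large $n$. Near $\delta=1$ the barrier thus governs the positive definiteness on which both the CG and the GMRES analysis of \cite{QLHH} rely.

\subsection{Schemes that attain the bound}

Our constructions start from the fractional trapezoidal rule $(2\zeta)^{-\delta}$ of Lubich \cite{Lub2}.

\begin{lemma}\label{lem:family}
Let $(N,D)$ be admissible, with $N$ and $D$ positive on $[0,1]$. Let $Z$ be a real polynomial such that either $Z=0$ or $\re Z(e^{\ii\theta})>0$ for $0<\theta\le\pi$. Then
\begin{equation}\label{family}
g=4sN(s)\Big(\frac1{2\zeta}+Z(z)\Big)^{\delta},\qquad a=D(s),
\end{equation}
is a sector-preserving scheme of type $(r,m)$. It satisfies \eqref{strict} if $Z\ne0$. For $\theta$ near $0$,
\begin{equation}\label{familyerr}
1+e(\theta)=\frac{N(s)\,\big(1+2\zeta Z(z)\big)^\delta}{D(s)H_0(s)} .
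\end{equation}
\end{lemma}
\begin{proof}
We have $g=-z^{-1}N(s)(1-z)^{2-\delta}\Pi(z)^\delta$, where $\Pi=(1+z)/2+(1-z)Z$. If $Z=0$, then $\Pi^\delta$ is an absolutely summable binomial series. If $Z\ne0$, then $\Pi/(1-z)=1/(2\zeta)+Z$ has positive real part on the closed disk without $z=1$, and $\Pi(1)=1$. So $\Pi^\delta$ is analytic in a neighbourhood of the closed disk. In both cases the coefficients of $g$ are real and absolutely summable, and they vanish for $k<-r$.

For $0<|\theta|\le\pi$, the factor $4sN(s)$ is positive and the real part of $1/(2\zeta)+Z$ equals $\re Z$. This gives $|\arg g|\le\varphi$, and it gives \eqref{strict} if $Z\ne0$. Formula \eqref{familyerr} follows from \eqref{exact} and shows that $e(\theta)=\cO(\theta)$.
\end{proof}

The next lemma raises the order at the price of a small change of phase.

\begin{lemma}\label{lem:correct}
Let $q$ be a positive even integer and $p>q$. For each $\delta\in[0,1]$, let $(N,D)$ be an admissible pair, positive on $[0,1]$, with $N/D=H_0+\cO(s^{q/2})$. Assume that the pair depends continuously on $\delta$. Then there is a constant $C$ such that, for all $\delta\in(0,1)$ and $0<\varepsilon\le\pi/2-\varphi$, some stable scheme of type $(r,m)$ with $a=D(s)$ has
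\[
\vartheta\le\varphi+\varepsilon,\qquad E_p\le C\varepsilon^{-(p-q)/q}.
\]
\end{lemma}
\begin{proof}
Let $g$ be given by \eqref{family} with $Z=0$. Its error satisfies $1+e=N/(DH_0)$ on $(0,\pi)$, so $|e(\theta)|\le C\theta^q$. Here and below, constants are independent of $\delta$ by compactness of $[0,1]$. Since $s=-\zeta^2/(1-\zeta^2)$, the function $V(\zeta)=\log\big(N/(DH_0)\big)$ is analytic and uniformly bounded in a disk $|\zeta|\le2\rho_0<1$. It has real Taylor coefficients, and $V(\zeta)=\cO(\zeta^q)$.

Let $J=\lceil p\rceil$ and $0<\rho\le\rho_0$. Let $Q_\rho$ be the Taylor polynomial of degree $J-1$ of $V(\zeta)(1+\zeta/\rho)^J$, and put
\[
W(\zeta)=\frac{Q_\rho(\zeta)}{(1+\zeta/\rho)^J},\qquad \tilde g=g\,e^{-W(\zeta)} .
\]
As a function of $z$, $W$ is real and rational with no pole in the closed unit disk. Hence $\tilde g$ has real, absolutely summable coefficients that vanish for $k<-r$.

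The coefficient of $\zeta^k$ in $Q_\rho$ is zero for $k<q$ and is at most $C\rho^{q-k}$ in modulus for $q\le k<J$. For $\re\zeta\ge0$ we have $|1+\zeta/\rho|\ge\max\{1,|\zeta|/\rho\}$, and therefore
\begin{equation}\label{Wsmall}
|W(\zeta)|\le C\rho^q .
\end{equation}
If also $|\zeta|\le\rho$, expanding $(1+\zeta/\rho)^J$ gives
\begin{equation}\label{VW}
|V(\zeta)-W(\zeta)|\le C\sum_{j=0}^J\Big(\frac{|\zeta|}{\rho}\Big)^j|\zeta|^{\max\{q,J-j\}}\le C\rho^{q-J}|\zeta|^J\le C\rho^{q-p}|\zeta|^p .
\end{equation}

The error of the new scheme is $\tilde e=(1+e)e^{-W}-1$. If $\tan(\theta/2)\le\rho$, then $\tilde e=e^{V-W}-1$, and \eqref{VW} gives $|\tilde e|\le C\rho^{q-p}\theta^p$. Otherwise $\theta\ge\rho$, and \eqref{Wsmall} gives $|\tilde e|\le C(\theta^q+\rho^q)\le C\rho^{q-p}\theta^p$. Also $|\arg\tilde g|\le\varphi+C\rho^q$ by \eqref{Wsmall}. The choice $\rho=c\,\varepsilon^{1/q}$, with a sufficiently small constant $c$, completes the proof.
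\end{proof}

\begin{theorem}\label{thm:upper}
Let $r\ge1$, $m\ge0$ and $p_*=2(r+m)$.
\begin{description}
\item[(i)] For every $\delta\in(0,1)$ there is a scheme of type $(r,m)$ and order $p_*$ that satisfies \eqref{strict}.
\item[(ii)] For every $p>p_*$ there are constants $c,C>0$, depending only on $r$, $m$ and $p$, such that for all $\delta\in(0,1)$ and $0<\varepsilon\le(1-\delta)\pi/2$,
\[
c\,\varepsilon^{-(p-p_*)/p_*}\le\inf E_p\le C\varepsilon^{-(p-p_*)/p_*}.
\]
The infimum is taken over the stable schemes of type $(r,m)$ with $\vartheta\le\varphi+\varepsilon$.
\end{description}
\end{theorem}
\begin{proof}
Put $\ell=r+m$. By Lemmas \ref{lem:H0} and \ref{lem:pade}(ii), for each $\delta\in[0,1]$ there is an admissible pair, positive on $[0,1]$, with $N/D=H_0+\cO(s^\ell)$. It depends continuously on $\delta$. Part (ii) follows from Theorem \ref{thm:lower} and Lemma \ref{lem:correct} with $q=p_*$.

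For (i), write $s^\ell=\sum_{k=0}^\ell\alpha_k\cos k\theta$ and let $Z_0(z)=\sum_{k=0}^\ell\alpha_kz^k$, so that $\re Z_0(e^{\ii\theta})=s^\ell$. The imaginary part of $Z_0(e^{\ii\theta})$ is $\sin\theta$ times a polynomial in $s$, and $\tan(\theta/2)\sin\theta=2s$. Hence
\[
\zeta Z_0(z)=U(s)+\cO(\theta^{2\ell+1})
\]
for a real polynomial $U$ with $U(0)=0$. Put $H_\lambda=H_0\,(1+2\lambda U)^{-\delta}$. For small $\lambda>0$, the linear system of Lemma \ref{lem:pade}(ii) remains nonsingular when $H_0$ is replaced by $H_\lambda$. Its solution is an admissible pair with $N/D=H_\lambda+\cO(s^\ell)$, and by continuity both polynomials remain positive on $[0,1]$. Apply Lemma \ref{lem:family} to this pair with $Z=\lambda Z_0$. The scheme satisfies \eqref{strict}, and $e(\theta)=\cO(\theta^{2\ell})$ by \eqref{familyerr}.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} show that the largest order of a sector-preserving scheme of type $(r,m)$ is exactly $2(r+m)$. Taking $\varepsilon=(1-\delta)\pi/2$ in (ii) shows that stable schemes of every order exist and that \eqref{blowup} is sharp.

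\subsection{The barrier for the finite volume mass matrix}

In an FV method the mass matrix is fixed by the trial functions and the control volumes, and only the flux weights are free. We now prescribe the mass matrix $\tridiag(\mu,1-2\mu,\mu)$, that is, $D(s)=1-4\mu s$ with $\mu<1/4$. The scheme of \cite{QLHH} has $\mu=1/8$.

\begin{theorem}\label{thm:fv}
Let $\delta\in(0,1)$ and $\mu<1/4$. Consider the schemes with $r=1$ and $a=1-4\mu\sin^2(\theta/2)$.
\begin{description}
\item[(i)] If $12\mu\ge1+\delta$, the largest order of a sector-preserving scheme is four. It is attained by
\begin{equation}\label{fourth}
g=(2-z-z^{-1})\Big(\frac{1+z}{2(1-z)}+\lambda(1-z)(3-z)\Big)^{\delta}
\end{equation}
with $\lambda=(12\mu-1-\delta)/(24\delta)$. This scheme satisfies \eqref{strict} if $12\mu>1+\delta$.
\item[(ii)] If $12\mu<1+\delta$, the largest order of a sector-preserving scheme is two. It is attained by \eqref{fourth} with any $\lambda\ge0$. Every stable scheme of order $p>2$ satisfies
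\begin{equation}\label{fvlower}
(\vartheta-\varphi)^{p-2}E_p^2\ge c(p)\,(1+\delta-12\mu)^p,\qquad c(p)>0 .
\end{equation}
\item[(iii)] For $\mu=1/8$, the largest order of a sector-preserving scheme is therefore four if $\delta\le1/2$ and two if $\delta>1/2$. For this $\mu$, for $p>2$ and for $1/2<\delta_0\le\delta<1$, the infimum of $E_p$ over all stable schemes lies between two positive multiples of $(1-\delta)^{-(p-2)/2}$. The multiples depend only on $p$ and $\delta_0$.
\end{description}
\end{theorem}
\begin{proof}
The polynomial $Z_0=(1-z)(3-z)$ is twice the generating function of the second-order backward differentiation formula. On the circle, $\re Z_0=8s^2$ and $\im Z_0=-2(1+2s)\sin\theta$. So $\zeta Z_0=-4s+\cO(\theta^4)$. For $\lambda\ge0$, Lemma \ref{lem:family} with $N=1$ and $Z=\lambda Z_0$ shows that \eqref{fourth} is sector-preserving, and that it satisfies \eqref{strict} if $\lambda>0$. By \eqref{H0rep} and \eqref{familyerr},
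\[
e(\theta)=\Big(4\mu-\frac{1+\delta}{3}-8\delta\lambda\Big)s+\cO(\theta^4).
\]
The scheme has order two for every $\lambda\ge0$, and order four for the value of $\lambda$ in (i). Theorem \ref{thm:lower} with $r=m=1$ excludes any higher order. This proves (i).

Now consider a stable scheme of order $p>2$. In Lemma \ref{lem:sum} we must have $N=1$. Comparing the coefficients of $s$ in \eqref{sumrule} and using \eqref{H0rep}, we obtain
\begin{equation}\label{bode}
\frac1\pi\int_0^\pi\Big(\frac{\delta\pi}{2}-\arg g(\theta)\Big)\frac{\cos(\theta/2)}{\sin^3(\theta/2)}\,d\theta=\int_1^\infty\chi(\xi)\,d\xi=\frac{12\mu-1-\delta}{3}.
\end{equation}
In case (ii) this gives $\int_1^\infty\chi_-\,d\xi\ge(1+\delta-12\mu)/3>0$. Hence $\vartheta>\varphi$, and \eqref{interp} with $\ell=1$ gives \eqref{fvlower}.

The lower bound in (iii) follows from \eqref{fvlower} and $\vartheta-\varphi\le(1-\delta)\pi/2$. The upper bound is Lemma \ref{lem:correct} with $N=1$, $D=1-s/2$, $q=2$ and $\varepsilon=(1-\delta)\pi/2$.
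\end{proof}

Identity \eqref{bode} explains the threshold. Once the order exceeds two, the mass matrix alone fixes a weighted integral of the margin by which $g$ stays below the edge of the sector. For the FV mass matrix this integral is $(1-2\delta)/6$, whatever the flux weights are.

\subsection{Convergence of the preconditioned Krylov subspace methods}

We return to the three-dimensional matrix \eqref{matrixA}. Let $\bA^{\rm FV}$ be this matrix for the scheme of Remark \ref{rem:fv}. The preconditioner $\bP_\tau$ of \cite{QLHH} is obtained from $\bA^{\rm FV}$ by replacing each $\bB_i$ with the $\tau$ matrix of $\cH(\bB_i)$. It is SPD and is diagonalized by the sine transform, and the eigenvalues of $\bP_\tau^{-1}\cH(\bA^{\rm FV})$ lie in $(1/2,3/2)$ \cite[Lemmas 3.3 and 3.7]{QLHH}.

\begin{theorem}\label{thm:solver}
Let $\bA$ be built from three schemes $(g_i,a_i)$ with $\re g_i>0$ on $(0,\pi]$ and with angles $\vartheta_i$. Put
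\[
\kappa=\max_{1\le i\le3}\frac{|k_{i,+}-k_{i,-}|}{k_{i,+}+k_{i,-}}\tan\vartheta_i .
\]
\begin{description}
\item[(i)] Fix $\Delta t>0$. For every choice of an SPD matrix $\bP$ on each mesh,
\[
\sup_{n_1,n_2,n_3}\frac{\rho\big(\bP^{-1/2}\cS(\bA)\bP^{-1/2}\big)}{\lambda_{\min}\big(\bP^{-1/2}\cH(\bA)\bP^{-1/2}\big)}\ge\kappa .
\]
\item[(ii)] There are $c_1,c_2>0$, depending only on the three schemes, such that for all meshes and time steps the eigenvalues of $\bP_\tau^{-1}\cH(\bA)$ lie in $[c_1,c_2]$, and $\rho\big(\bP_\tau^{-1/2}\cS(\bA)\bP_\tau^{-1/2}\big)\le c_2\kappa$. The residuals of GMRES applied to $\bP_\tau^{-1/2}\bA\bP_\tau^{-1/2}$ satisfy
\[
\|\mathbf r_k\|_2\le\Big(1-\frac{c_1^2}{c_1c_2+c_2^2\kappa^2}\Big)^{k/2}\|\mathbf r_0\|_2 .
\]
\end{description}
\end{theorem}
\begin{proof}
Each $\arg g_i$ extends continuously to $[0,\pi]$ with values in $(-\pi/2,\pi/2)$, so $\kappa$ is finite.

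(i) The quotient is at least $|\bv^*\cS(\bA)\bv|/\bv^*\cH(\bA)\bv$ for every $\bv\ne0$. Fix $i$, $\theta_0\in(0,\pi]$ and the meshes in the other two directions. Let $\bv$ be the Kronecker product of $n_i^{-1/2}(e^{-\ii l\theta_0})_l$ in direction $i$ with fixed unit vectors in the other directions. As $n_i\to\infty$, we have $\eta_i\to\infty$, while the other terms of \eqref{matrixA} remain bounded. By \eqref{form}, $\eta_i^{-1}\bv^*\bA\bv$ tends to a positive multiple of $k_{i,+}g_i(\theta_0)+k_{i,-}\overline{g_i(\theta_0)}$. Taking the supremum over $\theta_0$ and $i$ proves (i).

(ii) By consistency and by \eqref{strict} for $g_i^{\rm FV}$, the ratios $\re g_i/\re g_i^{\rm FV}$ and $a_i/a^{\rm FV}$ extend to positive continuous functions on $[0,\pi]$. By \eqref{form}, the corresponding Toeplitz matrices are spectrally equivalent uniformly in $n_i$. Kronecker products and sums of SPD matrices preserve this equivalence. Hence $\cH(\bA)$ is uniformly equivalent to $\cH(\bA^{\rm FV})$, and therefore to $\bP_\tau$. Applying \eqref{formineq} in each term of \eqref{matrixA} gives
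\[
|\bv^*\cS(\bA)\bv|\le\kappa\,\bv^*\cH(\bA)\bv\le c_2\kappa\,\bv^*\bP_\tau\bv .
\]
Finally, let $\mathbf Z$ be a real matrix whose symmetric part has extreme eigenvalues $0<\lambda_{\min}\le\lambda_{\max}$. Then $k$ steps of GMRES reduce the residual norm at least by the factor $\big(1-\lambda_{\min}^2/(\lambda_{\min}\lambda_{\max}+\rho(\cS(\mathbf Z))^2)\big)^{k/2}$ \cite[Proposition 7.3]{ESW}. This gives the residual bound.
\end{proof}

The quotient in (i) is the quantity through which non-symmetry enters the estimates of \cite{QLHH}. A wider sector cannot be compensated there by a better SPD preconditioner. Part (ii) shows that the extremal schemes satisfying \eqref{strict} can be solved with $\bP_\tau$ unchanged, although $c_1$ and $c_2$ may differ from $1/2$ and $3/2$.

\section{Examples}\label{sec:examples}

The following examples are in closed form and involve no numerical computation.

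\begin{example}
Let $\mu=1/8$ and $\delta\le1/2$. The scheme \eqref{fourth} has the same mass matrix and the same Hessenberg form as that of \cite{QLHH}. It replaces the flux weights $s_k^{(\delta)}/\Gamma(1+\delta)$ of that paper by the Taylor coefficients of
\[
S(z)=(1-z)^{1-\delta}\Pi(z)^\delta,\qquad \Pi(z)=\frac{1+z}{2}+\frac{1-2\delta}{48\delta}(1-z)^2(3-z).
\]
The equation $(1-z)\Pi S'=\big(\delta(1-z)\Pi'-(1-\delta)\Pi\big)S$ yields the first $n$ weights in $\cO(n)$ operations. For $\delta=1/4$,
\[
S(z)=(1-z)^{3/4}\Big(\frac{15+5z+5z^2-z^3}{24}\Big)^{1/4}.
\]
The order rises from $5/4$ to $4$, and \eqref{strict} remains valid.
\end{example}

\begin{example}
The experiments of \cite{QLHH} include $(\delta_1,\delta_2,\delta_3)=(0.1,0.2,0.3)$ and $(0.7,0.8,0.9)$. With the FV mass matrix, sector-preserving Hessenberg fluxes reach order four in all directions for the first triple. For the second they cannot exceed order two in any direction. The mass matrix $\tridiag(1,4,1)/6$ has $12\mu=2$ and allows order four for every $\delta\in(0,1)$. The lumped mass matrix has $\mu=0$ and allows only order two.
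\end{example}

\begin{example}
With $\alpha=2-\delta$, the third-order formula of \cite[Section 2.2]{TZD} has $a=1$ and
\[
g=-z^{-1}(1-z)^\alpha\Big(\frac{3\alpha^2+5\alpha}{24}+\frac{12+\alpha-3\alpha^2}{12}\,z+\frac{3\alpha^2-7\alpha}{24}\,z^2\Big).
\]
It has type $(1,0)$, and $E_3$ is bounded uniformly in $\delta$. By \eqref{blowup} it must be unstable for $\delta$ near $1$. Indeed, $g(\pi)=2^\alpha(3\alpha^2-\alpha-6)/6$ is negative for $1<\alpha<(1+\sqrt{73})/6$. Our results show that no other choice of weights of this type avoids the instability with a bounded error constant. The least $E_3$ among stable schemes of type $(1,0)$ is of exact order $(1-\delta)^{-1/2}$. For type $(1,1)$, the least $E_5$ is of exact order $(1-\delta)^{-1/4}$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

For the Toeplitz schemes of Definition \ref{def:scheme}, the sector inequality behind the GMRES analysis of \cite{QLHH} can be kept up to order of consistency $2(r+m)$ and no further. With the Hessenberg form and the FV mass matrix, the limit is four for $\delta\le1/2$ and two for $\delta>1/2$. Orders above $2(r+m)$ require a wider sector, and we have determined their least error constant up to a factor independent of $\delta$ and of the added width. Boundary-corrected matrices, nonuniform meshes and schemes with several unknowns per cell lie outside this class, and the barriers proved here do not address them.

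\end{document}
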